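\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\uad}{\mathcal{U}_{\mathrm{ad}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Spending the whole budget]{Spending the whole budget: a reflection
proof of saturation in private learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Biccari and Song proved that a noise schedule for private gradient descent
which locally minimizes the expected quadratic tracking error uses its entire
privacy budget. We give a one-paragraph proof of their full theorem. Changing
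the sign of the last noise vector reduces it to the parallelogram law, with no
trajectory estimate, conditional expectation, or auxiliary lemma. The same
reflection covers strictly convex losses and antithetic sample averages. We
also shorten the proof of their convergence theorem for mirror descent on the
budget simplex: its stochastic and deterministic parts follow from one pathwise
inequality, with smaller constants in the stochastic bound and without
unbiased gradients.
\end{abstract}

\maketitle

\section{Introduction}

Differentially Private Stochastic Gradient Descent (DP-SGD) protects its
training data by adding Gaussian noise to every clipped gradient \cite{abadi}.
In zero-Concentrated Differential Privacy \cite{bun}, a step with normalized
noise variance $u_t$ is charged $(2u_t)^{-1}$, and the charges add up. A privacy
budget is an upper bound on their sum. Since the training dynamics are
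nonlinear, less noise at a given step need not produce a better final model.
This raises the following question:
\begin{quote}
\emph{can an optimal noise schedule leave part of the budget unspent?}
\end{quote}

Biccari and Song \cite[Theorem~3.2]{BS} showed that, for quadratic terminal
tracking, it cannot. This saturation theorem is the main structural result of
their paper. It reduces schedule design to minimization over a simplex, which
they carry out by Privacy-Budget Adjoint Mirror Descent (PB-AMD). Our purpose
is to give a simpler proof of it.

\subsection{Problem formulation and scope}

Fix integers $T,d\ge1$, an initial point $\theta_0\in\RR^d$, and, for
$0\le t<T$, maps $g_t:\RR^d\to\RR^d$, step sizes $\eta_t>0$, and noise scales
$\Delta_t^b>0$. A schedule $u\in(0,\infty)^T$ and a random noise path
$\xi=(\xi_0,\ldots,\xi_{T-1})$ generate the iterates
\begin{equation}\label{eq:dynamics}
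\theta_{t+1}=\theta_t-\eta_tg_t(\theta_t)-\eta_t\Delta_t^b\sqrt{u_t}\,\xi_t,
\qquad 0\le t<T.
\end{equation}
Let $\theta^\star$ be the value of $\theta_T$ when $\xi=0$. The tracking error
and the total charge are
\[
J(u):=\E\norm{\theta_T-\theta^\star}^2,
\qquad
\rho(u):=\sum_{t=0}^{T-1}\frac1{2u_t}.
\]
For a budget $\rho_{\max}>0$, the allocation problem is
\begin{equation}\label{eq:problem}
\min_{u\in\uad}J(u),
\qquad
\uad:=\bigl\{u\in(0,\infty)^T:\rho(u)\le\rho_{\max}\bigr\}.
\end{equation}
We study \eqref{eq:problem} purely as an optimization problem. No result from
privacy theory, and no result of \cite{BS}, enters our proofs.

\subsection{Related work and positioning}

\subsubsection{Temporal privacy allocation}
Lee and Kifer \cite{lee} adapt the per-step charges during training, and Hong,
Wang and Zhou \cite{hong} choose them by minimizing an upper bound that is
affine in the variances. The only earlier proof of saturation for
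\eqref{eq:problem} that we know is the one in \cite{BS}, and we keep its idea of
varying the last variance alone. That proof is already short, so the gain is
modest in length. It lies in the two tools that are no longer needed, listed in
Table~\ref{tab:comparison}.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.2\textwidth}p{0.42\textwidth}p{0.29\textwidth}@{}}
\toprule
Step & Biccari and Song \cite{BS} & Present proof\\
\midrule
Finiteness of $J$ &
A separate moment lemma (Lemma~B.2), proved by iterating a pathwise bound along
the trajectory &
Each operation in \eqref{eq:dynamics} preserves $L^2$\\[4pt]
Dependence on $u_{T-1}$ &
Conditioning on the past to remove a cross term, once it is known to be
integrable &
A sign change and the parallelogram law\\
\bottomrule
\end{tabular}
\medskip
\caption{The two proofs of budget saturation.}\label{tab:comparison}
\end{table}

\subsubsection{Reflection and convexity}
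Pairing a random input with its mirror image is a classical device, known in
Monte Carlo as the method of antithetic variates \cite{HM}. The principle that
spreading out a distribution increases the mean of a convex function is also
classical \cite{RS}. We claim only their application to \eqref{eq:problem}.

\subsubsection{Optimization methodology}
Our treatment of PB-AMD uses the three-point inequality of Chen and Teboulle
\cite{CT}, which we reprove. Mini-batch stationarity bounds for nonconvex mirror
descent go back to \cite{GLZ}. We borrow the device of adding the proximal
inequalities of a noisy step and an exact step from the Euclidean analyses
\cite{reddi,LL}; see \cite{LWZC} for mirror descent. Fatkhullin and He \cite{FH}
avoid large batches by a different argument, which uses two-sided relative
smoothness and unbiased gradients.

\subsection{Main contributions}

\begin{itemize}
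\item[1.] \emph{Saturation by reflection.} We prove all of
\cite[Theorem~3.2]{BS}, including finiteness and the exact affine formula, in
one paragraph (Theorem~\ref{thm:saturation}). The reflection extends saturation
to strictly convex losses and to antithetic samples
(Corollary~\ref{cor:convex}).
\item[2.] \emph{Convergence from one inequality.} We derive both parts of
\cite[Theorem~4.2]{BS} from a single deterministic estimate
(Theorem~\ref{thm:md}). In the stochastic part, the constants $4$ and $5$ become
$1$ and $1/2$, the admissible step size doubles, and the gradients may be
biased.
\end{itemize}

\subsection{Notation}

We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner
product, and $L^2$ for the vector space of $\RR^d$-valued random vectors $V$
with $\E\norm{V}^2<\infty$.

\subsection{Organization}

Section~\ref{sec:control} treats saturation, Section~\ref{sec:md} treats PB-AMD,
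and Section~\ref{sec:conclusion} concludes. The proofs are in
Appendices~\ref{app:control} and~\ref{app:md}, which are independent of each
other.

\section{Open-loop control and budget saturation}\label{sec:control}

\subsection{Analytical assumptions}

The saturation theorem requires two hypotheses.
\begin{itemize}
\item[(A1)] \emph{Gaussian noise.} The $\xi_t$ are independent, each with law
$\mathcal N(0,I_d)$.
\item[(A2)] \emph{Linear growth.} Each $g_t$ is Borel measurable and satisfies
$\norm{g_t(\theta)}\le a_t+b_t\norm{\theta}$ on $\RR^d$ for some $a_t,b_t\ge0$.
\end{itemize}
These are the hypotheses of \cite[Theorem~3.2]{BS}, with measurability in place
of local Lipschitz continuity.

\subsection{Exact saturation for terminal tracking}

Write the terminal error as $\theta_T-\theta^\star=Y-Z$, where
\begin{equation}\label{eq:YZ}
Y:=\theta_{T-1}-\eta_{T-1}g_{T-1}(\theta_{T-1})-\theta^\star,
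\qquad
Z:=\eta_{T-1}\Delta_{T-1}^b\sqrt{u_{T-1}}\,\xi_{T-1}.
\end{equation}
The errors $Y-Z$ and $Y+Z$ have the same distribution, and they are the
diagonals of the parallelogram with sides $Y$ and $Z$. This gives the main
result.

\begin{theorem}[Biccari--Song]\label{thm:saturation}
Assume {\rm(A1)} and {\rm(A2)}. Then $\widetilde J:=\E\norm{Y}^2$ is a finite
function of $(u_0,\ldots,u_{T-2})$, constant if $T=1$, and
\begin{equation}\label{eq:affine}
J(u)=\widetilde J(u_0,\ldots,u_{T-2})
+d\,\eta_{T-1}^2(\Delta_{T-1}^b)^2\,u_{T-1},
\qquad u\in(0,\infty)^T.
\end{equation}
Thus $J$ is finite, and it is affine and strictly increasing in $u_{T-1}$. Any
local minimizer $u^\star$ of \eqref{eq:problem}, in particular any global one,
has $\rho(u^\star)=\rho_{\max}$.
\end{theorem}

\subsection{Convex losses and antithetic samples}

If one wants saturation without the formula \eqref{eq:affine}, convexity can
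replace the parallelogram law. Neither Gaussianity nor independence is then
needed.

\begin{corollary}\label{cor:convex}
Assume {\rm(A2)}. Suppose that the law of $\xi$ is unchanged when $\xi_{T-1}$ is
negated, and that $\Pr(\xi_{T-1}\ne0)>0$. Let $L:\RR^d\to\RR$ be strictly
convex, with $L(\theta_T)$ integrable for every schedule. Then any local
minimizer $u^\star$ of $\E L(\theta_T)$ on $\uad$ has
$\rho(u^\star)=\rho_{\max}$.
\end{corollary}

\begin{remark}
The corollary applies to the empirical law of finitely many Gaussian paths,
provided each is paired with a copy whose last vector is negated. The
sample-average problem then saturates its budget almost surely, at every sample
size. Without pairing this can fail. Take $T=2$, $d=1$, $g_t=0$,
$\eta_t=\Delta_t^b=1$, and one sampled path $(a,b)$ with $ab<0$, an event of
probability $1/2$. The sample tracking error $(a\sqrt{u_0}+b\sqrt{u_1})^2$
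vanishes at $u=\lambda(b^2,a^2)$ for every $\lambda>0$, while $\rho(u)\to0$ as
$\lambda\to\infty$.
\end{remark}

\section{Mirror descent on the exact-budget simplex}\label{sec:md}

By Theorem~\ref{thm:saturation}, the charges $q_t=(2u_t)^{-1}$ of an optimal
schedule sum to $\rho_{\max}$. We now turn to the method that \cite{BS} builds
on this fact.

\subsection{The algorithm}

Fix a floor $0<q_{\min}<\rho_{\max}/T$ and set
\[
Q:=\Bigl\{q\in[q_{\min},\infty)^T:\sum_tq_t=\rho_{\max}\Bigr\},
\qquad q_{\max}:=\rho_{\max}-(T-1)q_{\min}.
\]
Let $\psi(q):=\sum_tq_t\log q_t$ and
$D_\psi(w,q):=\psi(w)-\psi(q)-\ip{\nabla\psi(q)}{w-q}$. The Hessian of $\psi$ is
$\operatorname{diag}(1/q_t)$, so Taylor's formula gives, for $w,q\in Q$,
\begin{equation}\label{eq:comparison}
\frac{\mu_\psi}2\norm{w-q}^2\le D_\psi(w,q)\le\frac{M_\psi}2\norm{w-q}^2,
\qquad \mu_\psi:=\frac1{q_{\max}},\quad M_\psi:=\frac1{q_{\min}}.
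\end{equation}
Let $F$ denote the objective as a function of the charges. Given $q^0\in Q$, a
step size $\alpha>0$, and estimates $h^k$ of $\nabla F(q^k)$, PB-AMD iterates
\[
q^{k+1}:=P(q^k,h^k),
\qquad
P(x,h):=\argmin_{w\in Q}\bigl\{\alpha\ip{h}{w}+D_\psi(w,x)\bigr\}.
\]
The minimizer exists and is unique by compactness and strict convexity.
Stationarity is measured by the residual
\[
R_\alpha(q):=\alpha^{-2}D_\psi\bigl(P(q,\nabla F(q)),q\bigr).
\]

\subsection{Convergence guarantees}

We use only the following properties of $F$ and $h^k$.
\begin{itemize}
\item[(B1)] $F$ is $C^1$ near $Q$, and $F\ge F_{\inf}>-\infty$ on $Q$.
\item[(B2)] For some $L_F\ge0$ and all $q,w\in Q$, we have
$F(w)\le F(q)+\ip{\nabla F(q)}{w-q}+L_FD_\psi(w,q)$.
\item[(B3)] $\E\norm{h^k-\nabla F(q^k)}^2\le\nu^2/M_k$, where $M_k$ is the batch
size at iteration $k$.
\end{itemize}
The first two are as in \cite{BS}. The third is weaker than its counterpart
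there, which requires the same bound conditionally on the past, together with
conditional unbiasedness.

\begin{theorem}\label{thm:md}
Assume {\rm(B1)} and {\rm(B2)}, and let $K\ge1$.
\begin{enumerate}
\item[(i)] Suppose that {\rm(B3)} holds and $\alpha L_F\le1$. If $I$ is uniform
on $\{0,\ldots,K-1\}$ and independent of the iterates, then
\begin{equation}\label{eq:stochastic}
\E R_\alpha(q^I)\le
\frac{M_\psi}{\mu_\psi}\,\frac{F(q^0)-F_{\inf}}{\alpha K}
+\frac{M_\psi\nu^2}{2\mu_\psi^2}\,\frac1K\sum_{k=0}^{K-1}\frac1{M_k}.
\end{equation}
This bound is $O(K^{-1}+M^{-1})$ when $M_k\equiv M$, and it tends to zero
whenever $K^{-1}\sum_{k<K}M_k^{-1}\to0$.
\item[(ii)] Suppose that $h^k=\nabla F(q^k)$ for all $k$ and $\alpha L_F<1$.
Then
\begin{equation}\label{eq:deterministic}
\min_{0\le k<K}R_\alpha(q^k)\le\frac{F(q^0)-F_{\inf}}{\alpha(1-\alpha L_F)K}.
\end{equation}
Moreover, $R_\alpha(q^k)\to0$, and each cluster point $\bar q$ of the iterates
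satisfies $R_\alpha(\bar q)=0$ and $\ip{\nabla F(\bar q)}{w-\bar q}\ge0$ for all
$w\in Q$.
\end{enumerate}
\end{theorem}

This contains \cite[Theorem~4.2]{BS}. The proof there estimates the distance
between the noisy and exact steps, uses unbiasedness to bound the noisy step on
average, and then transfers that bound to the exact step. We bound the exact
step directly, so these three stages become one.

\section{Conclusion}\label{sec:conclusion}

Budget saturation rests on the symmetry of the last noise vector and the strict
convexity of the loss. The training dynamics matter only in keeping the
objective finite. Once the problem is posed on the simplex, the convergence of
PB-AMD is a pathwise fact, and probability enters only through the mean squared
gradient error.

\appendix

\section{Proofs of the results in Section \ref{sec:control}}\label{app:control}

\begin{proof}[Proof of Theorem \ref{thm:saturation}]
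The vector $Y$ in \eqref{eq:YZ} involves neither $u_{T-1}$ nor $\xi_{T-1}$. It
lies in $L^2$, being built from constants and Gaussian vectors by finitely many
linear combinations and applications of the $g_t$, which preserve $L^2$ by (A2).
Negating $\xi_{T-1}$ preserves the law of $\xi$ and turns $Y-Z$ into $Y+Z$, so
the parallelogram law gives
\[
J(u)=\E\,\frac{\norm{Y-Z}^2+\norm{Y+Z}^2}{2}=\E\norm{Y}^2+\E\norm{Z}^2.
\]
Since $\E\norm{\xi_{T-1}}^2=d$, this is \eqref{eq:affine}. Being strictly
increasing in one coordinate, $J$ has no local minimum on the open set
$\{u\in(0,\infty)^T:\rho(u)<\rho_{\max}\}\subset\uad$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:convex}]
Put $X:=Y+\theta^\star$ and $s:=\eta_{T-1}\Delta_{T-1}^b\sqrt{u_{T-1}}$. The same
sign change gives
\[
2\,\E L(\theta_T)=\E\bigl[L(X-s\xi_{T-1})+L(X+s\xi_{T-1})\bigr].
\]
If $\xi_{T-1}\ne0$, the bracket is an even, strictly convex function of
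$s\in\RR$, hence strictly increasing for $s>0$. Otherwise it is constant. Thus
$\E L(\theta_T)$ is strictly increasing in $u_{T-1}$, and we conclude as above.
\end{proof}

\section{Proofs of the results in Section \ref{sec:md}}\label{app:md}

\begin{proof}[Proof of Theorem \ref{thm:md}]
For $y=P(x,h)$ and $w\in Q$, first-order optimality and the definition of
$D_\psi$ give
\begin{equation}\label{eq:three}
\alpha\ip{h}{y-w}\le\ip{\nabla\psi(y)-\nabla\psi(x)}{w-y}
=D_\psi(w,x)-D_\psi(w,y)-D_\psi(y,x).
\end{equation}
Now let $x=q^k$, $y=q^{k+1}$, $v=\nabla F(x)$, $e=h^k-v$, and $z=P(x,v)$. Apply
\eqref{eq:three} to the noisy step with $w=z$, and to the exact step with $w=x$:
\begin{align*}
\alpha\ip{v+e}{y-z}&\le D_\psi(z,x)-D_\psi(z,y)-D_\psi(y,x),\\
\alpha\ip{v}{z-x}&\le-D_\psi(x,z)-D_\psi(z,x).
\end{align*}
Adding cancels $D_\psi(z,x)$. By \eqref{eq:comparison} and Young's inequality,
we are left with
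\[
\alpha\ip{v}{y-x}+D_\psi(y,x)+D_\psi(x,z)
\le\alpha\ip{e}{z-y}-\frac{\mu_\psi}2\norm{z-y}^2
\le\frac{\alpha^2\norm{e}^2}{2\mu_\psi}.
\]
Bounding $\ip{v}{y-x}$ from below by (B2) yields
\begin{equation}\label{eq:key}
D_\psi(x,z)+(1-\alpha L_F)D_\psi(y,x)
\le\alpha\bigl(F(x)-F(y)\bigr)+\frac{\alpha^2\norm{e}^2}{2\mu_\psi}.
\end{equation}
Both terms on the left are nonnegative, and each gives one part of the theorem.

For (i), keep the first term. By \eqref{eq:comparison}, it is at least
$(\mu_\psi/M_\psi)D_\psi(z,x)=(\mu_\psi/M_\psi)\,\alpha^2R_\alpha(q^k)$. Sum
over $k<K$, take expectations, and use (B3) to obtain \eqref{eq:stochastic}.

For (ii), keep the second term. Here $e=0$ and $y=z$, so summation gives
\[
\alpha(1-\alpha L_F)\sum_{k\ge0}R_\alpha(q^k)\le F(q^0)-F_{\inf}.
\]
This proves \eqref{eq:deterministic} and $R_\alpha(q^k)\to0$, and hence
$q^{k+1}-q^k\to0$ by \eqref{eq:comparison}. Along a subsequence with
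$q^k\to\bar q$, the inequality in \eqref{eq:three} therefore passes to the limit
$\ip{\nabla F(\bar q)}{\bar q-w}\le0$ for every $w\in Q$. Thus $\bar q$
minimizes both $\ip{\nabla F(\bar q)}{\cdot}$ and $D_\psi(\cdot,\bar q)$ on $Q$,
so $P(\bar q,\nabla F(\bar q))=\bar q$ and $R_\alpha(\bar q)=0$.
\end{proof}

\end{document}
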